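\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\prox}{prox}

\title[A short proof of accelerated rates with backtracking]{A short proof of the convergence rates of accelerated descent with adaptive backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the $O(1/k^2)$ and linear rates obtained by Calatroni and Chambolle \cite{CC} for strongly convex FISTA with step sizes that may both increase and decrease. The extrapolation parameter is eliminated within each iteration, so that the usual study of its growth is not needed. The constants are the same, and the usual restriction on the initial extrapolation parameter turns out to be unnecessary.
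\end{abstract}

\maketitle

\section{Introduction}

Nesterov's accelerated method \cite{N83,N04} minimises a convex function with $L$-Lipschitz gradient at the rate $O(1/k^2)$, and a $\mu$-strongly convex one at the rate $O((1-\sqrt{\mu/L})^k)$. For the \emph{composite} problem
\begin{equation}\label{problem}
\min_{x\in\X}~\{F(x)=f(x)+g(x)\},
\end{equation}
in which only $f$ is smooth, the first rate is attained by the FISTA algorithm of Beck and Teboulle \cite{BT}. The variant of Chambolle and Pock \cite{CP}, called GFISTA, attains both rates and exploits strong convexity in either term.

When the Lipschitz constant is unknown, the step size is found by backtracking. Rules which also allow the step to grow were studied by Nesterov \cite{N13} and by Scheinberg, Goldfarb and Bai \cite{SGB}. Calatroni and Chambolle \cite{CC} equipped GFISTA with such a rule. Their main theorem gives both rates in terms of \emph{averages} of the local Lipschitz estimates accepted along the run.

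Proofs of such results have two parts. First, a one-step inequality is iterated, which bounds the error by a decay factor $\theta_k$ built from the extrapolation parameters $t_1,\dots,t_k$. Then these scalar sequences are studied in their own right. For the linear rate one derives a second recursion and uses it to propagate the invariant $q_kt_k^2\le1$, where $q_k$ is the local inverse condition number. For the other rate one estimates the increments of $\theta_k^{-1/2}$.

\subsection*{Contribution}
We prove the theorem of \cite{CC} without this study of the scalar sequences. The one-step inequality can be normalised in two ways, with contraction factors
\[
1-\frac1{t_k}\qquad\text{and}\qquad 1-q_kt_k .
\]
Since $(1/t_k)(q_kt_k)=q_k$, one of the factors is at most $1-\sqrt{q_k}$, whatever $t_k$ may be. The key observation is that this factor always belongs to the larger of the two normalised energies. Their maximum therefore contracts at the accelerated rate. The $O(1/k^2)$ rate follows from a one-line induction on the energy, from which $t_k$ also drops out. The argument covers every initial value $1\le t_1<1/q_1$, while \cite{CC} requires $1\le t_1\le1/\sqrt{q_1}$.

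\subsection*{Organisation of the paper}
Section \ref{sec:notation} fixes the assumptions and Section \ref{sec:algorithm} describes the algorithm. The proof is in Section \ref{sec:analysis}, and Section \ref{sec:conclusions} concludes. The Appendix contains the short derivation of the classical descent rule, so that no result from the literature is used.

\subsection*{Remark (Earlier work)}
The energy and the comparison point used below are those of \cite{BT,CP,CC}, and Lemma \ref{lem:energy} is an inequality of \cite{CC}. To prove it we use the convexity of $\|\cdot\|^2$ instead of completing squares. This device is taken from the analysis of Catalyst by Lin, Mairal and Harchaoui \cite{LMH}, and the same convex weights appear in \cite[Lemma 2]{BCARZ}. Our induction for the $O(1/k^2)$ rate rests on the concavity of the square root, as do the estimates of G\"uler \cite{G} and Nesterov \cite[Lemma 2.2.4]{N04}; it condenses their argument and applies it directly to the energy.

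To our knowledge, the argument for the linear rate is new. The invariant it replaces goes back to \cite{N04}. It is used in \cite{CP,CC}, in the worst-case analysis of Florea and Vorobyov \cite[Theorem 2]{FV}, in \cite[Lemma 3.1]{RC} and in \cite[Lemma 1]{BCARZ}. The last paper also uses a maximum (of the energy and a squared distance) and a case distinction on $t_k$, but in order to cope with an overestimated $\mu$. The accounts in \cite{AST,KMM} follow the two-part scheme above. For constant step and inertia there is no sequence to study, see \cite{B}, but that setting excludes backtracking.

\section{Preliminaries and notation}\label{sec:notation}

Let $\X$ be a real Hilbert space. A function $h$ is $\nu$-strongly convex, with $\nu\ge0$, if
\begin{equation}\label{strong}
h(sx+(1-s)y)\le s\,h(x)+(1-s)\,h(y)-\frac\nu2\,s(1-s)\|x-y\|^2
\end{equation}
for all $x,y\in\X$ and $s\in[0,1]$. We use the convention $0\cdot\infty=0$.

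In \eqref{problem}, the function $f:\X\to\R$ is differentiable and $\mu_f$-strongly convex, and $g:\X\to\R\cup\{+\infty\}$ is proper, l.s.c.\ and $\mu_g$-strongly convex. Thus $F$ is $\mu$-strongly convex with $\mu:=\mu_f+\mu_g\ge0$. We assume that $F$ has a minimiser $x^*$, and write
\[
D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
\]
Lipschitz continuity of $\nabla f$ serves only to make the backtracking loop terminate.

\section{GFISTA with backtracking}\label{sec:algorithm}

Iteration $k\ge1$ uses a step size $\tau_k=1/L_k$, with $L_k>\mu_f$ as in \cite{CC}, and a parameter $t_k>0$. Set
\[
\tau_k':=\frac1{L_k+\mu_g},\qquad q_k:=\mu\tau_k',\qquad \omega_k:=1-q_kt_k,\qquad T_k^2:=\tau_k't_k^2,
\]
and note that $1-q_k=\tau_k'(L_k-\mu_f)>0$. The algorithm starts from $x^0\in\X$ and from $t_1\ge1$ with $q_1t_1<1$. Its parameters are linked by the update rule
\begin{equation}\label{update}
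\Big(1-\frac1{t_k}\Big)T_k^2=\omega_kT_{k-1}^2,\qquad k\ge1 .
\end{equation}
For $k=1$ this defines $T_0^2\ge0$. For $k\ge2$ it is a quadratic equation in $t_k$ with roots of opposite signs, and $t_k$ is the positive root. The iterates are given by $y^1=x^0$ and
\begin{align}
y^k&=x^{k-1}+\frac{\omega_k}{1-q_k}\,\frac{t_{k-1}-1}{t_k}\,(x^{k-1}-x^{k-2}), && k\ge2,\label{extrapolation}\\
x^k&=\prox_{\tau_kg}\big(y^k-\tau_k\nabla f(y^k)\big), && k\ge1,\label{step}
\end{align}
where $\prox_{\tau g}(v)$ is the minimiser of $g+\frac1{2\tau}\|\cdot-v\|^2$.

\subsection*{Backtracking}
A trial value of $L_k$, possibly smaller than $L_{k-1}$, is accepted if
\begin{equation}\label{CB}
D_f(x^k,y^k)\le\frac{L_k}2\|x^k-y^k\|^2.\tag{CB}
\end{equation}
Otherwise it is divided by a fixed $\rho\in(0,1)$ and the iteration is recomputed. If $\nabla f$ is $L_f$-Lipschitz, every $L_k\ge L_f$ passes the test. How the accepted values are found plays no role below. An accepted step satisfies the descent rule
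\begin{equation}\label{descent}
F(x^k)+\frac1{2\tau_k'}\|x^k-u\|^2\le F(u)+\frac{1-q_k}{2\tau_k'}\|y^k-u\|^2\qquad\text{for all }u\in\X,
\end{equation}
see Lemma \ref{lem:descent}.

\subsection*{Remark (Accepted steps)}
The analysis in \cite{CC} uses \eqref{update}--\eqref{step} and \eqref{CB} with the accepted step at every iteration, and so do we. The pseudocode in the preprint of \cite{CC} does not spell out that $t_k$ and $y^k$ are recomputed and \eqref{CB} is retested after every change of step; the loop is written out in \cite[Algorithm 1]{RC}. The test cannot be skipped after an enlargement. For instance, take $g=0$, $f(x)=-x+2\max\{x-1,0\}^2$, $x^0=0$ and $t_1=1$. The trial step $1$ gives $D_f=0$, but the untested step $\tau_1=2$ gives the error $9/8$, whereas the bound \eqref{bound} below equals $25/64$.

\section{Convergence analysis}\label{sec:analysis}

Throughout this section, $t_1\ge1$, $q_1t_1<1$, and the iterates satisfy \eqref{update}--\eqref{step} and \eqref{CB}. After a translation and the addition of a constant, we may assume in the proofs that $x^*=0$ and $F(x^*)=0$.

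\subsection{One iteration}
Let $z^0:=x^0$ and $z^k:=x^k+(t_k-1)(x^k-x^{k-1})$, so that the extrapolation reads
\begin{equation}\label{yz}
y^k=x^{k-1}+\frac{\omega_k}{(1-q_k)\,t_k}\,(z^{k-1}-x^{k-1}),\qquad k\ge1 .
\end{equation}
Define the energy
\[
E_k:=T_k^2\big(F(x^k)-F(x^*)\big)+\frac12\|z^k-x^*\|^2,\qquad k\ge0 .
\]
We assume $E_0<\infty$, since otherwise there is nothing to prove.

\begin{lemma}\label{lem:energy}
For every $k\ge1$ we have $t_k\ge1$, $0<\omega_k\le1-q_k$ and
\begin{equation}\label{energy}
E_k\le\omega_kE_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ from $t,q,\omega$. By definition,
\begin{equation}\label{weights}
\omega+q(t-1)=1-q>0 .
\end{equation}
For $k\ge2$ the numbers $\omega$ and $t-1$ have the same sign by \eqref{update}, so both are positive. For $k=1$ we assumed $\omega>0$ and $t\ge1$. In both cases \eqref{weights} gives $\omega\le1-q$.

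Take $u=(1-1/t)\,x^{k-1}$. Then $t(x^k-u)=z^k$, while by \eqref{yz} and \eqref{weights}
\[
t(y^k-u)=\frac{q(t-1)\,x^{k-1}+\omega\,z^{k-1}}{1-q}
\]
is a convex combination. Multiplying \eqref{descent} by $T_k^2$ and using the convexity of $\|\cdot\|^2$, we get
\[
E_k\le T_k^2F(u)+\frac{q(t-1)}2\|x^{k-1}\|^2+\frac\omega2\|z^{k-1}\|^2 .
\]
By \eqref{strong} for $F$ between $x^{k-1}$ and $0$, the first two terms add up to at most $(1-1/t)\,T_k^2F(x^{k-1})$. By \eqref{update}, this equals $\omega T_{k-1}^2F(x^{k-1})$.
\end{proof}

\subsection{Convergence rates}
As in \cite{CC}, define the averages
\[
\sqrt{\bar L_k}:=\Bigg(\frac1k\sum_{i=1}^k\frac1{\sqrt{L_i-\mu_f}}\Bigg)^{-1},\qquad
\sqrt{\bar q_k}:=\frac1{k-1}\sum_{i=2}^k\sqrt{\frac{\mu}{L_i+\mu_g}},
\]
and read $(1-\sqrt{\bar q_k})^{k-1}$ as $1$ when $k=1$. Since $t_1\le1/\sqrt{q_1}$ implies $q_1t_1<1$, the following statement contains the main theorem of \cite{CC}.

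\begin{theorem}[Convergence rates]\label{thm:rates}
Let $t_1\ge1$ and $q_1t_1<1$, and let $(x^k)$ satisfy \eqref{update}--\eqref{step} and \eqref{CB}. Then, for every $k\ge1$,
\begin{equation}\label{bound}
F(x^k)-F(x^*)\le r_k\Big(T_0^2\big(F(x^0)-F(x^*)\big)+\frac12\|x^0-x^*\|^2\Big),
\end{equation}
where
\[
r_k:=\min\left\{\frac{4\bar L_k}{k^2},\ (L_1-\mu_f)\big(1-\sqrt{\bar q_k}\big)^{k-1}\right\}.
\]
\end{theorem}

\begin{proof}
For $k\ge1$ put $\ell_k:=L_k-\mu_f$ and $e_k:=E_k/T_k^2$. Since $F(x^k)-F(x^*)\le e_k$, it suffices to show that $e_k\le r_kE_0$. Divide \eqref{energy} by $T_k^2$. Using either \eqref{update} or $\omega_kE_{k-1}\le(1-q_k)E_0$, we obtain
\begin{equation}\label{two}
e_k\le\Big(1-\frac1{t_k}\Big)e_{k-1}\quad(k\ge2),\qquad\qquad e_k\le\frac{\ell_kE_0}{t_k^2}\quad(k\ge1).
\end{equation}

\emph{The $O(1/k^2)$ rate.} Let $S_k:=\sum_{i=1}^k\ell_i^{-1/2}=k/\sqrt{\bar L_k}$. We must show that $S_k\sqrt{e_k}\le2\sqrt{E_0}$. For $k=1$ this follows from the second bound in \eqref{two}. For $k\ge2$, the two bounds and induction give
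\[
S_k\sqrt{e_k}=S_{k-1}\sqrt{e_k}+\sqrt{e_k/\ell_k}\le\Big(2\sqrt{1-1/t_k}+1/t_k\Big)\sqrt{E_0}\le2\sqrt{E_0},
\]
because $\sqrt{1-s}\le1-s/2$ on $[0,1]$.

\emph{The linear rate.} Let $M_k:=\max\{e_k,\mu E_k\}$, and note that $\mu E_k=q_kt_k^2\,e_k$. For $k\ge2$, \eqref{two} and \eqref{energy} give, respectively,
\begin{align*}
M_k&=e_k\le(1-1/t_k)\,M_{k-1} &&\text{if }q_kt_k^2\le1,\\
M_k&=\mu E_k\le(1-q_kt_k)\,M_{k-1} &&\text{if }q_kt_k^2\ge1 .
\end{align*}
In either case the factor is at most $1-\sqrt{q_k}$. Moreover, $M_1\le t_1^2e_1\le\ell_1E_0$. Hence, by the inequality of arithmetic and geometric means,
\[
e_k\le M_k\le\ell_1E_0\prod_{i=2}^k(1-\sqrt{q_i})\le\ell_1E_0\big(1-\sqrt{\bar q_k}\big)^{k-1}.\qedhere
\]
\end{proof}

\subsection*{Remark (The initial parameter)}
The classical argument uses only the first of the two cases above. To rule out the second, it rewrites \eqref{update} as $1-q_kt_k^2=\omega_k(1-q_{k-1}t_{k-1}^2)$ and argues by induction from $q_1t_1^2\le1$. The same identity shows that if $1/\sqrt{q_1}<t_1<1/q_1$, the invariant $q_kt_k^2\le1$ fails at every iteration. Theorem \ref{thm:rates} still holds in that range, so our proof does not use the invariant even implicitly.

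\subsection*{Remark (Worst-case bounds)}
The induction remains valid with $S_k+\ell_1^{-1/2}$ in place of $S_k$, since its first step has a factor $2$ to spare. If $L_i\le L$ for all $i$, we can therefore replace $r_k$ by
\[
(L-\mu_f)\min\left\{\frac4{(k+1)^2},\ \Big(1-\sqrt{\frac{\mu}{L+\mu_g}}\Big)^{k-1}\right\},
\]
which is the factor in \cite[Theorem 2]{FV}.

\subsection{Monotone algorithms}
The monotone variant in \cite{CC}, which follows \cite{BTb,T}, needs no further argument. Denote by $\hat x^k$ the right-hand side of \eqref{step}, test \eqref{CB} at $\hat x^k$, and let $x^k$ be any point with $F(x^k)\le F(\hat x^k)$. Put $z^k:=x^{k-1}+t_k(\hat x^k-x^{k-1})$ and define $y^k$ by \eqref{yz}. Then \eqref{descent} holds with $\|\hat x^k-u\|$ in place of $\|x^k-u\|$, and $t_k(\hat x^k-u)=z^k$ for the point $u$ used in Lemma \ref{lem:energy}. Both proofs apply as they stand.

\section{Conclusions and outlook}\label{sec:conclusions}

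Both rates of \cite{CC} follow directly from the inequality $E_k\le\omega_kE_{k-1}$. About the parameters $t_k$ we used only their defining equation and the signs of $t_k-1$ and $\omega_k$. The explicit root formula, the decay factor $\theta_k$ and the invariant $q_kt_k^2\le1$ were not needed. It would be interesting to know whether the same elimination shortens the analysis of the inexact and variable metric methods of \cite{RC}.

\appendix

\section{The descent rule}

We include the standard argument, see \cite{T,CP}.

\begin{lemma}\label{lem:descent}
If \eqref{step} and \eqref{CB} hold, then so does \eqref{descent}.
\end{lemma}

\begin{proof}
Subtract $h(y)$ in \eqref{strong}, divide by $s$ and let $s\to0$. This shows that $h(x)\ge h(y)+\frac\nu2\|x-y\|^2$ when $y$ minimises $h$ and, for $h=f$, that $D_f(x,y)\ge\frac{\mu_f}2\|x-y\|^2$ for all $x,y$. By \eqref{step}, the point $x^k$ minimises
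\[
h(u):=F(u)-D_f(u,y^k)+\frac{L_k}2\|u-y^k\|^2,
\]
which is $(L_k+\mu_g)$-strongly convex because $f-D_f(\cdot,y^k)$ is affine. Condition \eqref{CB} says that $F(x^k)\le h(x^k)$. Therefore
\[
F(x^k)+\frac{L_k+\mu_g}2\|x^k-u\|^2\le h(u)\le F(u)+\frac{L_k-\mu_f}2\|y^k-u\|^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. \textbf{2} (2009), 183--202.

\bibitem{BTb} A. Beck and M. Teboulle, \emph{Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems}, IEEE Trans. Image Process. \textbf{18} (2009), 2419--2434.

\bibitem{BCARZ} E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi and L. Zanni, \emph{Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees}, arXiv:2612.34960 (2026).

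\bibitem{B} L. M. Brice\~no-Arias, \emph{Lyapunov analysis for FISTA under strong convexity}, arXiv:2506.11785 (2025).

\bibitem{CC} L. Calatroni and A. Chambolle, \emph{Backtracking strategies for accelerated descent methods with smooth composite objectives}, SIAM J. Optim. \textbf{29} (2019), 1772--1798; arXiv:1709.09004.

\bibitem{CP} A. Chambolle and T. Pock, \emph{An introduction to continuous optimization for imaging}, Acta Numer. \textbf{25} (2016), 161--319.

\bibitem{AST} A. d'Aspremont, D. Scieur and A. Taylor, \emph{Acceleration methods}, arXiv:2101.09545 (2021).

\bibitem{FV} M. I. Florea and S. A. Vorobyov, \emph{A generalized accelerated composite gradient method: uniting Nesterov's fast gradient method and FISTA}, arXiv:1705.10266 (2017).

\bibitem{G} O. G\"uler, \emph{New proximal point algorithms for convex minimization}, SIAM J. Optim. \textbf{2} (1992), 649--664.

\bibitem{KMM} W. Kong, J. G. Melo and R. D. C. Monteiro, \emph{FISTA and extensions -- review and new insights}, arXiv:2107.01267 (2021).

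\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui, \emph{Catalyst acceleration for first-order convex optimization: from theory to practice}, J. Mach. Learn. Res. \textbf{18} (2018), 1--54; arXiv:1712.05654.

\bibitem{N83} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl. \textbf{27} (1983), 372--376.

\bibitem{N04} Y. Nesterov, \emph{Introductory lectures on convex optimization}, Kluwer, 2004.

\bibitem{N13} Y. Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program. \textbf{140} (2013), 125--161.

\bibitem{RC} S. Rebegoldi and L. Calatroni, \emph{Scaled, inexact, and adaptive generalized FISTA for strongly convex optimization}, SIAM J. Optim. \textbf{32} (2022), 2428--2459. Numbering as in arXiv:2101.03915.

\bibitem{SGB} K. Scheinberg, D. Goldfarb and X. Bai, \emph{Fast first-order methods for composite convex optimization with backtracking}, Found. Comput. Math. \textbf{14} (2014), 389--417.

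\bibitem{T} P. Tseng, \emph{On accelerated proximal gradient methods for convex-concave optimization}, manuscript, 2008.

\end{thebibliography}

\end{document}
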